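# The Optimal Single-Letter Lower Bound on the Maximum Entropy Rate of Integer-Valued Stationary Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be a power spectral density (PSD) with integrable logarithm. Let $M(\Phi)$ be the supremum of the entropy rates of integer-valued stationary processes, ergodic or not, with this PSD. No upper bound that uses only the PSD can go below $M(\Phi)$. We prove a single-letter lower bound on $M(\Phi)$. It is the best bound that depends only on the distribution of the values of $\Phi$, since explicit rearrangements of every such spectrum approach it. As a consequence, we find the exact infimum and supremum of $M$ over the spectra with a given variance and a given linear prediction error $v>0$. When only $v$ is given, the infimum is $\frac12\log(2\pi e v)$ for $v\ge 1/(2\pi)$, and $\pi v$ for smaller $v$.

## 1 Introduction

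An entropy that cannot be computed is often bounded by the largest entropy compatible with a few moments. For a real random variable of given variance, the extremal law is Gaussian. For an integer-valued variable, the Djackov–Massey–Willems inequality gives the Gaussian expression with $1/12$ added to the variance [2, Problem 8.7].

Tamir [1] extended this inequality to processes. He showed that an integer-valued stationary process with PSD $\Phi$ satisfies
$$\bar H(Y)\le \frac1{4\pi}\int_0^{2\pi}\log\Big[2\pi e\Big(\Phi(\lambda)+\frac1{12}\Big)\Big]\,d\lambda, \tag{1}$$
and he gave a second bound that uses finitely many covariances. This work asks how far such bounds can be lowered. Any bound that uses only $\Phi$ is at least $M(\Phi)$, the supremum of the entropy rates of integer-valued stationary processes with that PSD, so we need lower bounds on $M(\Phi)$. We assume throughout that $\log\Phi$ is integrable. As in [1], the mean is free and ergodicity is not required.

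The first result is a single-letter bound $M(\Phi)\ge B(\Phi)$. It implies that, at a fixed variance, prescribing correlations costs an integer-valued process no more of its maximum entropy than it costs a Gaussian process. This holds at every variance, with no error term.

The second and main result is that $B(\Phi)$ equals the infimum of $M$ over the rearrangements of $\Phi$. Thus $B$ is optimal among all lower bounds that, like the expression in (1), depend only on the distribution of the values of $\Phi$. The third result solves the corresponding extremal problems in closed form when the variance and the prediction error are given.

We know of no published lower bound on $M(\Phi)$ for general spectra. For one variable, Rioul [3] replaced the constant $1/12$ by an exponentially small correction. The right side of (1) also appears in Magland's study of quantized Gaussian processes [4]. In finite dimension the entropy maximizers are the discrete Gaussians [5], but their parameters are determined only implicitly.

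Our proofs use Banaszczyk's estimates [6] and the sum-and-difference identity of Regev and Stephens-Davidowitz [7]. The expression that we obtain has the form of the expectation consistent approximation of Opper and Winther [8], which is related to the mean-field theory of Parisi and Potters [9]. We prove that on the integers it is a lower bound, and an optimal one. The optimality proof is guided by the physical principle that the self-energy becomes local in high dimension [10]. None of the heuristic results in [8–10] is used in a proof.

Section 2 fixes the notation, and Section 3 develops the tools and states the objectives. Section 4 presents the results, and Section 5 applies them. The theorems are proved in the appendixes.

## 2 Notation Conventions

Logarithms are natural, and $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\lambda)\,d\lambda$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

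A strictly stationary process $Y$ has PSD $\Phi$ if its covariance function is $R_Y(k)=\langle e^{-ik\lambda}\Phi\rangle$. The covariances need not be summable. The covariance matrix of $n$ consecutive samples is $T_n(\Phi)$, and the entropy rate is $\bar H(Y)=\inf_n \frac1nH(Y_1,\dots,Y_n)$.

A *spectrum* is an even, $2\pi$-periodic function $\Phi\ge0$ such that $\Phi$ and $\log\Phi$ are integrable. Its variance, prediction error and Gaussian redundancy are
$$R=\langle\Phi\rangle,\qquad v=\exp\langle\log\Phi\rangle,\qquad D=\tfrac12\log(R/v).$$
A *rearrangement* of $\Phi$ is a spectrum that has the same distribution as $\Phi$ when $\lambda$ is uniform.

## 3 Preliminaries, Motivation, and Objectives

### 3.1 Preliminaries

**Definition 1.** $M(\Phi)$ is the supremum of $\bar H(Y)$ over all integer-valued stationary processes with PSD $\Phi$.

**Definition 2.** For a positive definite $n\times n$ matrix $Q$, the discrete Gaussian law on $\mathbb Z^n$ is
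$$P_Q(x)=\frac{e^{-x^TQx/2}}{\Theta(Q)},\qquad \Theta(Q)=\sum_{x\in\mathbb Z^n}e^{-x^TQx/2}.$$
For $X\sim P_Q$, put $K(Q)=\mathbb E[XX^T]$ and $\Psi_Q(h)=\log\mathbb E e^{h^TX}$.

Poisson summation shows that, for every $\mu\in\mathbb R^n$,
$$\sum_{x\in\mathbb Z^n}e^{-(x-\mu)^TQ(x-\mu)/2}\le\Theta(Q). \tag{2}$$
By Gibbs' inequality, every integer vector $X$ with covariance $K$, whatever its mean, therefore satisfies
$$H(X)\le\tfrac12\operatorname{tr}(QK)+\log\Theta(Q), \tag{3}$$
with equality for $X\sim P_Q$.

The laws $P_Q$ form a regular exponential family. The interior of the convex hull of its statistic $xx^T$ is the positive definite cone. Hence $Q\mapsto K(Q)$ is a diffeomorphism of that cone ([11, Ch. 9]; see also [5]). Let $H_n(K)$ be the entropy of the law $P_Q$ with $K(Q)=K$. It is the minimum over $Q$ of the right side of (3), so $\nabla H_n(K)=Q/2$.

For $n=1$ we write $\theta(t)$, $r(t)$ and $U(R)$ in place of $\Theta$, $K$ and $H_1$. Thus
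$$\theta(t)=\sum_{j\in\mathbb Z}e^{-tj^2/2},\qquad U(R)=\min_{t>0}\Big\{\frac{tR}2+\log\theta(t)\Big\},$$
and the minimum is attained where $r(t)=R$.

In the next lemma, (a) goes back to [6], and (b) and (c) are from [7]. Part (d) extends the fourth-moment inequality of [7] to arbitrary symmetric matrices, by the same identity.

**Lemma 1.** *Let $X\sim P_Q$ and $K=K(Q)$.*

*(a) $\Psi_Q(h)\le\frac12h^TQ^{-1}h$, and hence $K\preceq Q^{-1}$.*

*(b) The function $\Psi_Q(h)-\frac12h^TKh$ is convex and nonnegative.*

*(c) If $Q\preceq Q'$, then $K(Q')\preceq K(Q)$.*

*(d) $\operatorname{Var}(X^TAX)\ge2\operatorname{tr}(AKAK)$ for every symmetric $A$.*

*Proof.* Part (a) follows from (2) by completing the square.

The map $(x,y)\mapsto(x+y,x-y)$ is a bijection onto the pairs of integer vectors that are congruent modulo 2. Put
$$Z(h)=\Theta(Q)e^{\Psi_Q(h)},\qquad Z_c(h)=\sum_{s\in c+2\mathbb Z^n}e^{-s^TQs/4+h^Ts/2}\quad(c\in\{0,1\}^n).$$
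Then $Z(h)Z(u)=\sum_cZ_c(h+u)Z_c(h-u)$, and in particular $\sum_cZ_c(h)^2=Z(h)Z(0)$. The Cauchy–Schwarz inequality gives
$$2\Psi_Q(h)+2\Psi_Q(u)\le\Psi_Q(h+u)+\Psi_Q(h-u).$$
Letting $u\to0$ yields $\nabla^2\Psi_Q(h)\succeq K$. This proves (b), since the function in (b) is even and vanishes at $0$.

It also shows that $u^T\nabla^2\Psi_Q(h)u$ is minimal at $h=0$. So the joint cumulant of $u^TX,u^TX,z^TX,z^TX$ is nonnegative for all $u,z$, and $\operatorname{Cov}((u^TX)^2,(z^TX)^2)\ge0$. Write $Q'-Q$ as a sum of matrices $zz^T$. Differentiating $u^TKu$ along the segment from $Q$ to $Q'$ then gives (c).

For (d), let $Y$ be an independent copy of $X$, and put $S=X+Y$ and $\Delta=X-Y$. Given their common class modulo 2, $S$ and $\Delta$ are independent and identically distributed. Therefore
$$\mathbb E[(S^TAS)(\Delta^TA\Delta)]\ge(\mathbb E\,S^TAS)^2=4(\operatorname{tr}AK)^2.$$
The product on the left is $(X^TAX+Y^TAY)^2-4(X^TAY)^2$. Its mean is $2\operatorname{Var}(X^TAX)+4(\operatorname{tr}AK)^2-4\operatorname{tr}(AKAK)$, which proves (d). ∎

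For $t,w>0$, define
$$\sigma_t=\frac1{r(t)}-t,\qquad \ell_t(w)=\frac{r(t)}{\theta(t)^2}\,(w+\sigma_t).$$
The function $\ell_t$ is the tangent line of $\theta^{-2}$ at $t$. We have $\sigma_t\ge0$ by Lemma 1(a). Also, $\ell_t(w)\to1$ as $t\to\infty$, uniformly for bounded $w$.

**Lemma 2.** *The function $E_n(K)=H_n(K)-\frac12\log\det(2\pi eK)$ is convex on the positive definite cone. Moreover, for all positive definite $Q$ and all $t>0$,*
$$\log\Theta(Q)\ge-\tfrac12\log\det\ell_t(Q). \tag{4}$$

*Proof.* Let $\mathcal C$ and $\mathcal G$ be the operators on symmetric matrices whose quadratic forms are $\operatorname{Var}(X^TAX)$ and $2\operatorname{tr}(AKAK)$. The derivative of $Q\mapsto K(Q)$ is $-\mathcal C/2$, so the Hessian of $H_n$ is $-\mathcal C^{-1}$. The Hessian of $\frac12\log\det K$ is $-\mathcal G^{-1}$. Since $\mathcal C\succeq\mathcal G$ by Lemma 1(d), $E_n$ is convex.

Write $r=r(t)$. The gradient of $E_n$ at $rI$ is $-\sigma_tI/2$. The tangent inequality at that point reads
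$$H_n(K)\ge n\log\theta(t)+\tfrac n2+\tfrac12\log\det(K/r)-\tfrac{\sigma_t}2\operatorname{tr}K.$$
Take $K=(Q+\sigma_tI)^{-1}$ and apply (3) to obtain (4). ∎

We also need an elementary inequality. If $f$ and $w$ are positive functions and $r(t)=\langle f\rangle$, then
$$U(\langle f\rangle)+\tfrac12\Big\langle\log\frac f{\langle f\rangle}\Big\rangle\le\tfrac12\langle wf\rangle-\tfrac12\langle\log\ell_t(w)\rangle. \tag{5}$$
It is the average of $\log y\le y-1$ at $y=(w+\sigma_t)f$, so it holds on any probability space.

### 3.2 Motivation and Objectives

For a white spectrum, $M=U(R)$. The identity $\theta(t)=\sqrt{2\pi/t}\,\theta(4\pi^2/t)$ gives, as in [3],
$$0\le E_1(R)=U(R)-\tfrac12\log(2\pi eR)\le\log\theta(4\pi^2R). \tag{6}$$
The right side is about $2e^{-2\pi^2R}$ for large $R$.

This scalar argument combines directly with linear prediction. Let $v_k$ be the error of the best affine predictor from $k$ past samples. Apply Gibbs' inequality conditionally on those samples, with a discrete Gaussian centered at the predictor. By (2), $\bar H(Y)\le tv_k/2+\log\theta(t)$ for all $t$, that is, $\bar H(Y)\le U(v_k)$. The Kolmogorov–Szegő formula gives $v_k\to v$, so
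$$M(\Phi)\le U(v)\le\tfrac12\log\big[2\pi e(v+\tfrac1{12})\big]. \tag{7}$$
The second step is the scalar $1/12$ inequality. By Jensen's inequality, the last expression is at most the right side of (1).

Our objectives are to find how far below $U(v)$ the quantity $M(\Phi)$ can lie, and to exhibit spectra that approach this limit.

## 4 Main Results

### 4.1 A Lower Bound via Convexity

Define
$$J(w)=\sup_{t>0}\Big\{-\tfrac12\langle\log\ell_t(w)\rangle\Big\},\qquad B(\Phi)=\inf_w\Big\{\tfrac12\langle w\Phi\rangle+J(w)\Big\},$$
where $w$ ranges over the measurable functions that are bounded above and bounded away from zero. By Jensen's inequality, replacing $w$ by its conditional expectation given $\Phi$ does not increase the objective. So $B(\Phi)$ depends only on the distribution of the values of $\Phi$.

The following result is proved in Appendix A.

**Theorem 1.** *For every spectrum $\Phi$ and every $p\in(0,1]$,*
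$$M(\Phi)\ge B(\Phi)\ge p\,[\,U(R/p)-D\,]. \tag{8}$$
*If $\Phi$ is continuous and positive, this remains true when $M$ is restricted to ergodic processes.*

The case $p=1$ reads
$$M(\Phi)\ge U(R)-D. \tag{9}$$
Passing from white noise of variance $R$ to the spectrum $\Phi$ costs a Gaussian process exactly $D$ nats per sample. By (9), it never costs more on the integers.

### 4.2 Optimality via Lacunary Rearrangements

Let $q:(0,1)\to(0,\infty)$ be the quantile function of $\Phi$. For integers $d\ge1$ and $N\ge2$, put
$$S_{d,N}(\lambda)=\sqrt{2/d}\,\sum_{k=1}^d\cos(N^{k-1}\lambda).$$
This is a nonconstant trigonometric polynomial, so its distribution function $F_{d,N}$ is continuous. Hence
$$\Phi_{d,N}(\lambda)=q\big(F_{d,N}(S_{d,N}(\lambda))\big)$$
is a rearrangement of $\Phi$. The main theorem is proved in Appendix B.

**Theorem 2.** *For every spectrum $\Phi$,*
$$\lim_{d\to\infty}\limsup_{N\to\infty}M(\Phi_{d,N})=B(\Phi).$$
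*Consequently, $B(\Phi)$ is the infimum of $M$ over the rearrangements of $\Phi$.*

The lags $1,N,\dots,N^{d-1}$ turn the time axis into a $d$-dimensional lattice with weak coupling in each direction. We show that the gradient of $E_n$ is then almost a multiple of the identity. This makes the convexity bound of Lemma 2 almost an equality.

For a fixed dynamic range and a large enough variance, the optimal bound is exactly the simple expression (9). This is proved in Appendix D.

**Proposition 1.** *For each $\kappa\ge1$ there is $R_\kappa$ such that $B(\Phi)=U(R)-D$ whenever $R\ge R_\kappa$ and $R/\kappa\le\Phi\le\kappa R$.*

### 4.3 Bounds via the Variance and the Prediction Error

The next result is proved in Appendix C.

**Theorem 3.** *Let $0<v<R$ and $D=\frac12\log(R/v)$, and define $\tau$ by $\log\theta(\tau)=D$. Over all spectra with variance $R$ and prediction error $v$,*
$$\sup M(\Phi)=U(v),\qquad \inf M(\Phi)=\Lambda(R,v):=\begin{cases}U(R)-D,& R\ge r(\tau),\\ \tau R/2,& R<r(\tau).\end{cases}$$
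*Over all spectra with prediction error $v$,*
$$\inf M(\Phi)=\begin{cases}\frac12\log(2\pi ev),& v\ge1/(2\pi),\\ \pi v,& v<1/(2\pi).\end{cases} \tag{10}$$

Thus no improvement of (1) can go below Kolmogorov's Gaussian formula. In terms of $v$ alone, that formula is the exact limit when $v\ge1/(2\pi)$. For smaller $v$ the limit is strictly larger, and it stays positive where the Gaussian formula is negative.

We do not determine the supremum of $M$ over the rearrangements of a given spectrum.

## 5 Applications

### 5.1 The Quantized Moving-Average Spectrum

Take $\Phi(\lambda)=\frac{25}{12}+2\cos\lambda$. Up to small quantization corrections, this is the PSD of the quantized moving-average example in [1] with both parameters equal to 1. The bound (1) equals $\frac12\log(3\pi e)\approx1.6217$.

Here $v=4/3$. By (6), (7) and (9), $M(\Phi)$ is within $10^{-11}$ of $\frac12\log(8\pi e/3)\approx1.5628$. So (1) can be lowered by about $0.059$ nats for this spectrum, and no further.

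### 5.2 Processes of Small Variance

At small variance, neither the Gaussian formula nor (1) is close to $M$. In the table, the columns $\Lambda(R,v)$ and $U(v)$ are the optimal bounds of Theorem 3. The last column is a lower estimate of the right side of (1).

| $R$ | $v$ | $\frac12\log(2\pi ev)$ | $\Lambda(R,v)$ | $U(v)$ | $\frac12\log[2\pi e(v+\frac1{12})]$ |
|---|---|---|---|---|---|
| 0.1 | 0.09 | 0.215 | 0.342 | 0.365 | 0.543 |
| 0.1 | 0.05 | −0.079 | 0.158 | 0.233 | 0.411 |

### 5.3 Finitely Many Covariances

Suppose that only $R_Y(0),\dots,R_Y(k)$ are given, as in [1, Theorem 2], and that their Toeplitz matrix is positive definite. Their autoregressive extension has variance $R=R_Y(0)$ and prediction error $v_k$. By Theorem 3 and Section 3.2, the best entropy rate bound based on these covariances lies between $\Lambda(R,v_k)$ and $U(v_k)$. Here $\Lambda(R,R)$ is read as $U(R)$.

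## Appendix A - Proof of Theorem 1

**The second inequality.** Taking $f=\Phi$ in (5) gives $B(\Phi)\ge U(R)-D$. Letting $t\to\infty$ shows that $J(w)\ge0$, so
$$B(p\Phi)\ge pB(\Phi),\qquad 0<p\le1. \tag{A.1}$$
Applying these two facts to $\Phi/p$, which has the same redundancy $D$, proves the second inequality in (8).

**Finite blocks.** Fix $\varepsilon\in(0,1)$ and put $\Phi'=(1-\varepsilon)\Phi$. Choose $Q_n$ with $K(Q_n)=T_n(\Phi')$. Let $e_\lambda=n^{-1/2}(e^{ij\lambda})_{j=1}^n$ and $w_n(\lambda)=e_\lambda^*Q_ne_\lambda$. Then $w_n$ is continuous and positive, and $\operatorname{tr}(Q_nT_n(\Phi'))=n\langle w_n\Phi'\rangle$. Concavity of $\log\ell_t$ gives
$$\langle\log\ell_t(w_n)\rangle\ge\big\langle e_\lambda^*\,[\log\ell_t(Q_n)]\,e_\lambda\big\rangle=\tfrac1n\log\det\ell_t(Q_n).$$
By (4) and the equality case of (3),
$$\tfrac1nH(P_{Q_n})\ge\tfrac12\langle w_n\Phi'\rangle+J(w_n)\ge B(\Phi').$$

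**A stationary limit.** Concatenate independent blocks of law $P_{Q_n}$, and shift them by a uniform phase. The result $Y^{(n)}$ is stationary and ergodic, with mean zero and entropy rate at least $B(\Phi')$. Its PSD is the $n$th Fejér mean of $\Phi'$.

The variances are bounded, so a subsequence converges in distribution to a stationary integer-valued process $Y$ of mean zero. The entropies of blocks of each fixed length converge as well. Indeed, $-P(x)\log P(x)\le|x|P(x)+e^{-|x|}$, so the tails of the entropy sums are uniformly small. Hence $\bar H(Y)\ge B(\Phi')$.

By Fatou's lemma, every finite sequence $(c_j)$ satisfies
$$\mathbb E\Big|\sum_jc_jY_j\Big|^2\le\Big\langle\Big|\sum_jc_je^{ij\lambda}\Big|^2\Phi'\Big\rangle.$$
Thus $Y$ has a PSD $\Phi_Y\le\Phi'$. The remainder $\Xi=\Phi-\Phi_Y$ lies between $\varepsilon\Phi$ and $\Phi$, so it is a spectrum.

**Filling the remainder.** By Szegő's factorization, $\Xi=c\,|\sum_{k\ge0}b_ke^{ik\lambda}|^2$ with $c>0$, $b_0=1$ and a real sequence $b\in\ell^2$.

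We use triangular dither [12]. Add two independent uniform variables on $[-\frac12,\frac12]$ to a real number $\mu$, and round. The resulting integer has mean $\mu$ and variance $1/4$, and lies within $3/2$ of $\mu$.

For $j\ge0$, draw $Z_j$ in this way from $\mu_j=\sum_{k=1}^jb_k\xi_{j-k}$, and set $\xi_j=Z_j-\mu_j$. The $\xi_j$ are bounded martingale differences of variance $1/4$. Take a weak limit point of the averages of the shifted laws of $(Z,\xi)$. In this stationary limit, $Z$ is integer-valued and $\xi$ is centered and white, with variance $1/4$. By Fatou's lemma,
$$\mathbb E\Big(Z_0-\sum_{k\le L}b_k\xi_{-k}\Big)^2\le\tfrac14\sum_{k>L}b_k^2\quad\text{for all }L.$$
Hence $Z=b*\xi$, which has PSD $\Xi/(4c)$. Multiply the whole process by an independent integer of second moment $4c$. This gives an integer-valued process $Z'$ with PSD $\Xi$.

Take $Z'$ independent of $Y$. Then $Y+Z'$ has PSD $\Phi$. Conditioning on $Z'$ and using (A.1) gives
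$$\bar H(Y+Z')\ge\bar H(Y)\ge(1-\varepsilon)B(\Phi).$$
Letting $\varepsilon\to0$ proves (8).

**The ergodic case.** Let $\Phi$ be continuous and positive, and use $Y^{(n)}$ in place of $Y$. For large $n$ the remainder $\Xi_0$ is continuous and positive.

Given a continuous positive $\Xi_j$, choose $m$ so that the $m$th Fejér mean $\Xi_j'$ of $\Xi_j/2$ lies between $\Xi_j/3$ and $2\Xi_j/3$. At each time, independently with probability $1/m$, start an independent discrete Gaussian pulse of length $m$ and covariance $T_m(\Xi_j/2)$. The sum of the pulses has PSD $\Xi_j'$. Continue with $\Xi_{j+1}=\Xi_j-\Xi_j'$.

The independent processes so obtained sum in $L^2$ to an integer-valued process with PSD $\Xi_0$. This process is a stationary function of an i.i.d. sequence, so it is mixing. Its sum with the independent ergodic process $Y^{(n)}$ is therefore ergodic. That sum has PSD $\Phi$ and entropy rate at least $(1-\varepsilon)B(\Phi)$. ∎

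## Appendix B - Proof of Theorem 2

### B.1 A converse to (4)

Let $n=N^d$, and index the coordinates of $\mathbb Z^n$ by $(\mathbb Z/N\mathbb Z)^d$. For a real even function $W$ on the frequency grid $(2\pi/N)(\mathbb Z/N\mathbb Z)^d$, let $Q_W$ be the real symmetric convolution matrix with symbol $W$. Write $\langle\cdot\rangle_N$ for the grid average and $\|g\|^2=\langle g^2\rangle_N$. Let $J_N$ be the functional $J$ formed with this average.

**Proposition 2.** *Suppose that $0<a\le W\le b$, that changing one frequency coordinate changes $W$ by at most $\varepsilon$, and that $d\varepsilon^2\le c_0$. There are $C,\varepsilon_0>0$, depending only on $a,b,c_0$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$\tfrac1n\log\Theta(Q_W)\le J_N(W)+C\varepsilon^{1/8}.$$

*Proof.* Constants $C$ depend only on $a,b,c_0$ and may change from line to line.

**Step 1: a small shift.** By Lemma 1, $\rho(s)=\frac1n\operatorname{tr}K(Q_{W+s})$ is nonincreasing for $s\ge0$, with values in $[0,1/a]$. So $[0,4\sqrt\varepsilon]$ contains an interval $[s-2\varepsilon,s+2\varepsilon]$ with
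$$\gamma:=\rho(s-2\varepsilon)-\rho(s+2\varepsilon)\le C\sqrt\varepsilon.$$
Put $V=W+s$. We have
$$\tfrac1n\log\Theta(Q_W)\le\tfrac1n\log\Theta(Q_V)+\frac s{2a},\qquad J_N(V)\le J_N(W).$$
It therefore suffices to prove the claim for $V$.

Let $X\sim P_{Q_V}$. By translation invariance, its covariance is a convolution matrix $Q_f$. Lemma 1(a) and (c) give $r(b+4)\le f\le1/a$. Steps 2–4 show that
$$\Sigma=1/f-V$$
is almost constant.

**Step 2: conditioning on all layers but one.** Fix $k\le d$, and let $\mathsf A_k$ denote averaging over the $k$th frequency coordinate. Put $V_0=\mathsf A_kV$ and $\beta=V-V_0$, so that $|\beta|\le\varepsilon$.

Split the sites into $N$ layers of size $m=N^{d-1}$ according to their $k$th coordinate. Then $Q_{V_0}$ is block diagonal, with identical blocks $Q_0$, and $Q_\beta$ has zero diagonal blocks. Let $K_0=K(Q_0)$, and let $f_0$ be the symbol of $K(Q_{V_0})$.

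The functions $V$, $V_0$ and $V_0-\varepsilon$ all lie between $V-2\varepsilon\ge a$ and $V+2\varepsilon$. Lemma 1(c) gives
$$\langle|f-f_0|\rangle_N\le\gamma,\qquad \operatorname{tr}K(Q_0-\varepsilon I)-\operatorname{tr}K_0\le m\gamma. \tag{B.1}$$

Let $X'$ be one layer of $X$, and let $X''$ be the rest. Let $h$ be the restriction of $-Q_\beta X$ to that layer. It depends only on $X''$. Given $X''$, the law of $X'$ is $P_{Q_0}$ tilted by $e^{h^Tx}$. Therefore
$$\mathbb E[X'\mid X'']=K_0h+\nabla\Omega(h),\qquad \Omega(u):=\Psi_{Q_0}(u)-\tfrac12u^TK_0u. \tag{B.2}$$

By Lemma 1, $\Omega$ is convex and $0\le\Omega(u)\le|u|^2/(2a)$. Hence, for all $y$ and $u$,
$$u^T\nabla\Omega(y)\le\Omega(y+u)\le\tfrac12\Omega(2y)+|u|^2/a. \tag{B.3}$$
Taking $y=h$ and $u=\frac a2\nabla\Omega(h)$ gives
$$|\nabla\Omega(h)|^2\le\frac2a\,\Omega(2h). \tag{B.4}$$

**Step 3: the nonlinear term is small.** Put $z=2h$ and $\nu=4\varepsilon^2/a$. By Lemma 1(a), $\mathbb Ee^{u^Tz}\le e^{\nu|u|^2/2}$ for all $u$.

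Let $\eta=\varepsilon^{7/4}$, so that $2\nu\le\eta\le\varepsilon/4$ for small $\varepsilon$. Let $G\sim\mathcal N(0,\eta I_m)$ be independent of $z$, and let $z'$ be an independent copy of $z$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. Thus
$$\mathrm{KL}(z+G\,\|\,G)\le\log\mathbb Ee^{z^Tz'/\eta}\le\log\mathbb Ee^{\nu|z|^2/(2\eta^2)}\le-\frac m2\log\Big(1-\frac{\nu^2}{\eta^2}\Big)\le\frac{m\nu^2}{\eta^2}.$$
The third inequality follows by averaging the bound on $\mathbb Ee^{u^Tz}$ over $u\sim\mathcal N(0,\nu\eta^{-2}I_m)$.

Talagrand's transportation inequality [13] states that any law can be coupled with $\mathcal N(0,\eta I_m)$ so that the mean squared distance is at most $2\eta$ times its relative entropy with respect to that Gaussian. So we may write $z+G=G'+u$, where $G'\sim\mathcal N(0,\eta I_m)$ and $\mathbb E|u|^2\le2m\nu^2/\eta$. Jensen's inequality and (B.3) give
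$$\mathbb E\Omega(z)\le\mathbb E\Omega(z+G)\le\tfrac12\mathbb E\Omega(2G')+\frac{2m\nu^2}{a\eta}.$$

Next, Jensen's inequality and the convexity of $\log\Theta$ give
$$\mathbb E\Psi_{Q_0}(2G')\le\log\mathbb Ee^{\Psi_{Q_0}(2G')}=\log\frac{\Theta(Q_0-4\eta I)}{\Theta(Q_0)}\le2\eta\operatorname{tr}K(Q_0-4\eta I).$$
Subtract $2\eta\operatorname{tr}K_0$. Since $4\eta\le\varepsilon$, (B.1) yields $\mathbb E\Omega(2G')\le2\eta m\gamma$. Together with (B.4), these estimates give
$$\mathbb E|\nabla\Omega(h)|^2\le Cm\,(\eta\gamma+\nu^2/\eta)\le Cm\,\varepsilon^{9/4}. \tag{B.5}$$

**Step 4: $\Sigma$ is almost constant.** Multiply (B.2) by $X''^T$ and take expectations:
$$\mathbb E[\nabla\Omega(h)X''^T]=\mathbb E[X'X''^T]-K_0\,\mathbb E[hX''^T].$$
The right side is the $(X',X'')$ block of
$$Q_f+Q_{f_0}Q_\beta Q_f=Q_A,\qquad A:=f(1+f_0\beta).$$
By Parseval's identity, the squared Frobenius norm of this block is $m\|A-\mathsf A_kA\|^2$.

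Since $\mathbb E[X''X''^T]\preceq I/a$, every scalar random variable $\xi$ satisfies $|\mathbb E[\xi X'']|^2\le\mathbb E[\xi^2]/a$. Apply this to each row of the left side. By (B.5),
$$\|A-\mathsf A_kA\|^2\le C\varepsilon^{9/4}.$$

For small $\varepsilon$ we have $A\ge r(b+4)/2$. From $1/f=(1+f_0\beta)/A$ we get
$$\Sigma=\Big(\frac1{\mathsf A_kA}-V_0\Big)+\Big(\frac1A-\frac1{\mathsf A_kA}\Big)+\beta\,\frac{f_0-A}A.$$
The first term does not depend on the $k$th frequency coordinate. The second has squared norm at most $C\varepsilon^{9/4}$. By (B.1) and the boundedness of $f$ and $f_0$, the third has squared norm at most $C\varepsilon^2(\gamma+\varepsilon^2)$.

Hence $\|\Sigma-\mathsf A_k\Sigma\|^2\le C\varepsilon^{9/4}$ for every $k$. The grid is a product probability space, so the Efron–Stein inequality [14] gives
$$\|\Sigma-\langle\Sigma\rangle_N\|^2\le\sum_{k=1}^d\|\Sigma-\mathsf A_k\Sigma\|^2\le Cd\,\varepsilon^{9/4}\le C\varepsilon^{1/4}.$$

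**Step 5: conclusion.** Let $\bar f=\langle f\rangle_N$. The gradient of $E_n$ at $Q_f$ is $\frac12(Q_V-Q_f^{-1})=-\frac12Q_\Sigma$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\tfrac1nE_n(Q_f)\le E_1(\bar f)-\tfrac12\langle\Sigma\,(f-\bar f)\rangle_N\le E_1(\bar f)+C\varepsilon^{1/8}.$$
The equality case of (3), followed by (5), now gives
$$\tfrac1n\log\Theta(Q_V)\le U(\bar f)+\tfrac12\langle\log(f/\bar f)\rangle_N-\tfrac12\langle Vf\rangle_N+C\varepsilon^{1/8}\le J_N(V)+C\varepsilon^{1/8}.\qquad∎$$

### B.2 From the grid to the time axis

Theorem 1 gives $M\ge B(\Phi)$ for every rearrangement of $\Phi$. It remains to bound $M(\Phi_{d,N})$ from above.

By the conditional expectation argument of Section 4.1,
$$B(\Phi)=\inf_g\Big\{\tfrac12\int_0^1gq+J(g)\Big\}.$$
Here $g$ is a function on $[0,1]$ that is bounded above and away from zero, and $J$ is formed with Lebesgue measure. Since $\sigma_t\ge0$, all the functions $\log\ell_t$ are $1/a$-Lipschitz on $[a,\infty)$. By bounded approximation almost everywhere, we may therefore restrict the infimum to smooth positive $g$.

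Fix such a $g$, let $F$ be the standard normal distribution function, and put
$$W(\omega)=g\Big(F\Big(\sqrt{2/d}\,\sum_{k=1}^d\cos\omega_k\Big)\Big).$$
For large $d$, Proposition 2 applies with $\varepsilon=O(d^{-1/2})$, and with constants that depend only on $g$.

Let $Y$ be any integer-valued stationary process with PSD $\Phi_{d,N}$. Identify the times $0,\dots,n-1$ with $(\mathbb Z/N\mathbb Z)^d$ through their base-$N$ digits. By (3) and Proposition 2,
$$\bar H(Y)\le\frac1{2n}\operatorname{tr}\big(Q_WT_n(\Phi_{d,N})\big)+J_N(W)+Cd^{-1/16}. \tag{B.6}$$

Since $W$ is smooth, its Fourier coefficients $\hat W(j)$, $j\in\mathbb Z^d$, are absolutely summable. We have $Q_W=\sum_j\hat W(j)\Pi_j$, where $\Pi_j$ is cyclic translation by $j$. Outside a fraction at most $|j|_1/N$ of the sites, this translation is the time shift by $\sum_kj_kN^{k-1}$. Since $|R_Y(\cdot)|\le R$,
$$\Big|\tfrac1n\operatorname{tr}\big(Q_WT_n(\Phi_{d,N})\big)-\big\langle g(F(S_{d,N}))\,\Phi_{d,N}\big\rangle\Big|\le2R\sum_j|\hat W(j)|\min\{1,|j|_1/N\}.$$
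For fixed $d$, the right side tends to zero as $N\to\infty$. Furthermore, $F_{d,N}(S_{d,N})$ is uniform on $(0,1)$, so
$$\Big|\big\langle g(F(S_{d,N}))\,\Phi_{d,N}\big\rangle-\int_0^1gq\Big|\le R\,\|g'\|_\infty\sup|F_{d,N}-F|.$$

As $N\to\infty$, both the frequency grid and the curve $(\lambda,N\lambda,\dots,N^{d-1}\lambda)$ become equidistributed on the $d$-torus, by Weyl's criterion. Then let $d\to\infty$. The central limit theorem gives $\sup|F_{d,N}-F|\to0$. It also shows that the law of $W$ on the grid tends to the law of $g$ on $[0,1]$. As the functions $\log\ell_t$ are uniformly Lipschitz on the range of $g$, it follows that $J_N(W)\to J(g)$.

Therefore (B.6) yields
$$\limsup_{d\to\infty}\limsup_{N\to\infty}M(\Phi_{d,N})\le\tfrac12\int_0^1gq+J(g).$$
Taking the infimum over $g$ completes the proof. ∎

## Appendix C - Proof of Theorem 3

Consider spectra that equal $\alpha$ on a symmetric set of normalized measure $\delta$, and $\alpha'$ elsewhere, where
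$$\delta\alpha+(1-\delta)\alpha'=R,\qquad \alpha^\delta(\alpha')^{1-\delta}=v.$$
For each $\delta\in(0,1)$, continuity gives one solution with $\alpha>R$ and one with $\alpha<R$. We let $\delta\to0$.

**The supremum.** In the first solution, $R<\alpha<R/\delta$. So $\alpha^\delta\to1$ and $\alpha'\to v$. Since $B$ is monotone and $\Phi\ge\alpha'$, Theorem 1 gives $M(\Phi)\ge B(\alpha')\ge U(\alpha')$, which tends to $U(v)$. This matches (7).

**The infimum.** In (8), take $p=1$ if $R\ge r(\tau)$, and $p=R/r(\tau)$ otherwise. Since $U(r(\tau))=D+\tau r(\tau)/2$, this gives $M\ge\Lambda(R,v)$.

For the converse, use the solution with $\alpha<R$. Now $\alpha'\to R$ and $\delta\log(1/\alpha)\to2D$. Fix $a>0$. Let $w=1/\alpha$ where $\Phi=\alpha$, and $w=a$ elsewhere. Then $\langle w\Phi\rangle\to aR$, and
$$-\tfrac12\langle\log\ell_t(w)\rangle=-\tfrac12\log\ell_t(a)-\frac\delta2\log\frac{1/\alpha+\sigma_t}{a+\sigma_t}.$$

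Fix $T>0$. For $t\le T$ we have $0\le\sigma_t\le1/r(T)$. By (4) with $n=1$, the expression above is then at most $\log\theta(a)-D+o(1)$, uniformly in $t\le T$. For $t>T$ and small $\delta$, it is at most $-\frac12\log\ell_t(a)$, which is uniformly small when $T$ is large. Hence
$$\limsup_{\delta\to0}B(\Phi)\le\frac{aR}2+\max\{0,\log\theta(a)-D\}.$$

If $R\ge r(\tau)$, choose $a$ with $r(a)=R$, so that $a\le\tau$. Otherwise choose $a=\tau$. In both cases the right side equals $\Lambda(R,v)$. Rearrangement preserves $R$ and $v$, so Theorem 2 gives $\inf M\le\Lambda(R,v)$.

**The prediction error alone.** Every $p$ gives a lower bound in (8), and the value of $p$ chosen above attains the infimum. Therefore
$$\Lambda(R,v)=\max_{0<p\le1}p\Big[\tfrac12\log\frac{2\pi ev}p+E_1(R/p)\Big].$$
By (6), the term $E_1(R/p)$ is nonnegative and tends to zero uniformly in $p$ as $R\to\infty$. The lower bound (8) also covers the white spectrum, for which $R=v$. So the infimum over all spectra with prediction error $v$ is $\max_{0<p\le1}\frac p2\log(2\pi ev/p)$. The maximum is at $p=\min\{1,2\pi v\}$, which gives (10). ∎

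## Appendix D - Proof of Proposition 1

Let $X$ be the scalar discrete Gaussian of variance $x$. The proof of Lemma 2 gives $x^2E_1''(x)=\frac12-x^2/\operatorname{Var}(X^2)$. This tends to zero as $x\to\infty$, because the moments of $X/\sqrt x$ tend to the Gaussian ones.

Choose $R_1$ such that $E_1''(x)\le1/(4\kappa x^2)$ for $x\ge R_1$, and assume $R\ge R_1$. Since $E_1'(\infty)=0$, we have $0\le-2E_1'(R)\le1/(2\kappa R)$. So the function $w=1/\Phi+2E_1'(R)$ satisfies $1/(2\kappa R)\le w\le1/\Phi\le\kappa/R$.

For a spectrum $f$ with mean $R'$, put $\mathcal F(f)=\frac12\langle\log(2\pi ef)\rangle+E_1(R')$. Then $\mathcal F(\Phi)=U(R)-D$. We claim that, for large $R$ and all $f$,
$$\mathcal F(f)\le\mathcal F(\Phi)+\tfrac12\langle w(f-\Phi)\rangle. \tag{D.1}$$

If $R'<R_1$, the left side is at most $U(R_1)$ and the right side is at least $U(R)-\frac12\log\kappa-\frac12$. So (D.1) holds once $R$ exceeds a threshold that depends only on $\kappa$.

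If $R'\ge R_1$, let $\varphi(y)=y-1-\log y$. The right side of (D.1) minus the left side is
$$\tfrac12\langle\varphi(f/\Phi)\rangle-\big[E_1(R')-E_1(R)-E_1'(R)(R'-R)\big].$$
By the bound on $E_1''$, the bracket is at most $\varphi(R'/R)/(4\kappa)$. By Jensen's inequality,
$$\langle\varphi(f/\Phi)\rangle\ge\frac1\kappa\Big\langle\frac\Phi R\,\varphi(f/\Phi)\Big\rangle\ge\frac1\kappa\varphi(R'/R).$$
This proves (D.1).

For any $t>0$, take $f=1/(w+\sigma_t)$. As in the proof of (4), the tangent inequality for $E_1$ at $r(t)$ gives
$$-\tfrac12\langle\log\ell_t(w)\rangle\le\mathcal F(f)-\tfrac12\langle wf\rangle.$$
By (D.1), $J(w)\le\mathcal F(\Phi)-\frac12\langle w\Phi\rangle$, and so $B(\Phi)\le U(R)-D$. Theorem 1 gives the reverse inequality. ∎

## References

[1] R. Tamir, "Entropy rate bounds via second-order statistics," arXiv:2203.05237, 2022. A 2023 version is titled "Entropy rate bounds of integer-valued processes via second-order statistics."

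[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[3] O. Rioul, "Variations on a theme by Massey," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[4] J. Magland, "Computing the entropy rate of a quantized stationary Gaussian process," arXiv:2609.18784, 2026.

[5] D. Agostini and C. Améndola, "Discrete Gaussian distributions via theta functions," *SIAM J. Appl. Algebra Geom.*, vol. 3, 2019.

[6] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

[7] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, vol. 31, 2017.

[8] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, vol. 6, 2005.

[9] G. Parisi and M. Potters, "Mean-field equations for spin models with orthogonal interaction matrices," *J. Phys. A*, vol. 28, 1995.

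[10] W. Metzner and D. Vollhardt, "Correlated lattice fermions in $d=\infty$ dimensions," *Phys. Rev. Lett.*, vol. 62, 1989.

[11] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

[12] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[14] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.
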